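# Sum–Product Component-Wise Decomposition with Arbitrarily Small Error for Condition-Based Maintenance of Large Multi-Component Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ independently degrading components share a setup cost $C_s$, the component-wise Markov decision process (CW-MDP) of Bansal, Chen and Zhou approximates the optimal Q-function uniformly within $\gamma\frac{M-1}{M(1-\gamma)}C_s$. For every discount factor $\gamma<1$ and every $\varepsilon>0$, we reduce this error to $\varepsilon C_s$ by adding a linear combination of $R$ products of single-component functions. The number $R$ and the coefficients depend only on $\gamma$ and $\varepsilon$. They do not depend on the number of components, their state spaces, their transition matrices or their costs.

Sums of low-order terms cannot achieve this. We determine the exact worst-case error of additive decompositions, and show that for fixed $\gamma$ the worst-case error of sums of $k$-component terms vanishes if and only if $k/\sqrt M\to\infty$.

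The approximation theorem extends to any bounded Lipschitz cost of a fixed number of capped additive loads. For fixed $\gamma$, our $R$ is a tower of twos of height $O(\log(1/\varepsilon))$, and we prove that this order of height is necessary in the extended model. For a setup cost alone, the least possible $R$ remains open.

**Keywords:** Condition-Based Maintenance, Multi-Component System, Markov Decision Process, Value Decomposition

## 1 Introduction

Sending a crew to a wind farm or stopping a production line costs about the same whether one unit is replaced or many. This shared cost ties together the maintenance decisions of components that degrade independently. Condition-based maintenance (CBM) of such a system is a Markov decision process (MDP) with exponentially many states and actions, and exact methods reach only a handful of components (Andersen et al., 2022). It is therefore natural to ask how accurately the optimal Q-function $Q^*$ can be assembled from quantities computed one component at a time.

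Bansal et al. (2025) give each of the $M$ components a share $C_s/M$ of the setup cost and add up the resulting Q-functions. Cost allocation of this kind also appears in joint replenishment (Atkins and Iyogun, 1988). Their Proposition 1 states that

$$\max_{\mathbf s,\mathbf a}\Big|\sum_{i=1}^M Q^{c*}_i(s_i,\alpha_i)-Q^*(\mathbf s,\mathbf a)\Big|\le\gamma\frac{M-1}{M(1-\gamma)}C_s. \tag{1}$$

For large $M$, the right-hand side is nearly the cost of a setup in every future period. The bound for their adjusted variant is larger.

Related guarantees come from weakly coupled MDPs, where components share a budget (Adelman and Mersereau, 2008). Under a mixing assumption, Zhang et al. (2025) obtain an average-reward gap of $O(1/\sqrt M)$ per component for heterogeneous systems. Chen and Peng (2025) bound the additive decomposition error for a class of index policies by $O(\sqrt M)$. At the system level these errors grow with $M$, so they do not improve (1).

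Richer representations include sums over small groups of components (Guestrin et al., 2003), functions of pooled features (Zaheer et al., 2017), and low-rank tensors (Mahajan et al., 2021; Wang et al., 2026). We know of no earlier bound on the tensor rank needed to approximate $Q^*$ uniformly that is independent of the number and size of the components.

In this work we prove such a bound. For every $\varepsilon>0$ there are constants $R,c_1,\dots,c_R$, depending only on $\gamma$ and $\varepsilon$, such that every system satisfies

$$\max_{\mathbf s,\mathbf a}\Big|\sum_{i=1}^M Q^{c*}_i(s_i,\alpha_i)-C_s\sum_{r=1}^R c_r\prod_{i=1}^M\psi_{r,i}(s_i,a_i)-Q^*(\mathbf s,\mathbf a)\Big|\le\varepsilon C_s. \tag{2}$$

Each factor $\psi_{r,i}$ is computed from the same data as $Q^{c*}_i$, so the work remains linear in $M$. The theorem also covers a fixed number of different setup costs and certain redundancy penalties, which Bansal et al. (2025) name as open directions. In these extensions the constants also depend on the coupling cost.

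Expanding in exponentials so that expectations factor is an idea we take from Li and Deshpande (2011), and geometric rounding is standard. The main new step is to show that minimizing over all $2^M$ actions preserves a description of bounded size, even when component effects occur on arbitrarily different scales.

Two lower bounds complement (2):

- No additive decomposition improves (1) by more than a factor of two in the worst case. Terms involving $o(\sqrt M)$ components each are asymptotically no better.
- For one coupling cost in the extended model, $R$ must be a tower of height $\Omega(\log(1/\varepsilon))$, which matches our construction for fixed $\gamma$.

Because $R$ is so large, (2) is a structural result and not a practical algorithm.

Section 2 sets up the model, and Section 3 constructs the approximation. Section 4 proves its error bounds. Section 5 gives the lower bounds, and Section 6 concludes.

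## 2 Problem Formulation

Component $i$ has $L_i$ states and two actions, retain ($0$) and replace ($1$). It has a reward $r_i(s,a)$ and a transition kernel $T_i(s'\mid s,a)$. A failed component must be replaced. For notational convenience, we give the inadmissible action $0$ in that state the kernel of action $1$. Components move independently given their actions, and we write

$$(PW)(\mathbf s,\mathbf a)=\sum_{\mathbf s'}W(\mathbf s')\prod_iT_i(s_i'\mid s_i,a_i).$$

The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The optimal value function and Q-function are $V^*$ and $Q^*$. Uniform errors of Q-functions are taken over all states and admissible actions.

In the *setup model* of Bansal et al. (2025), the system reward is $\sum_ir_i(s_i,a_i)-C_s\mathbf 1\{\mathbf a\ne\mathbf 0\}$, with $C_s>0$. There, $r_i$ equals $-C_b$ for a corrective replacement, $-C_m$ for a preventive one, and $0$ otherwise.

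We work in a more general *load model*. Let $[t]=\min(1,\max(0,t))$, applied to vectors coordinatewise. Fix a function $G:[0,1]^m\to[0,1]$ that is $K$-Lipschitz in the sup norm. Each component has an arbitrary reward $\tilde r_i(s,a)$ and a load $\ell_i(s,a)\in[0,1]^m$. For some $C>0$, the system reward is

$$\sum_i\tilde r_i(s_i,a_i)-C\,g(\mathbf s,\mathbf a),\qquad g(\mathbf s,\mathbf a)=G\Big(\Big[\sum_i\ell_i(s_i,a_i)\Big]\Big). \tag{3}$$

Several setup costs use one load each. A penalty for having fewer than $k$ working units uses load $1/k$ per working unit and $G(z)=[k(1-z)]$. A failure penalty for $m$ parallel blocks in series uses one load per block and $G(z)=1-\min_jz_j$.

Let $q_i$ and $v_i$ be the optimal Q-function and value function of component $i$ alone under the reward $\tilde r_i$. Define

$$Q^{cw}(\mathbf s,\mathbf a)=\sum_iq_i(s_i,a_i)-Cg(\mathbf s,\mathbf a),\qquad \Delta_i(s,a)=\frac{v_i(s)-q_i(s,a)}{C},$$

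with $\Delta_i=\infty$ for an inadmissible action. Then $\Delta_i\ge0$, and every state has an action with $\Delta_i=0$.

The setup model is the special case

$$C=C_s,\quad \tilde r_i=r_i-aC_s/M,\quad \ell_i=(a,a/M),\quad G(z)=\max(z_1-z_2,0), \tag{4}$$

with $m=K=2$. Here $g=\mathbf 1\{\mathbf a\neq\mathbf 0\}-\frac1M\sum_ia_i$, which lies between $0$ and $1-1/M$.

The extended action $\alpha_i$ of CW-MDP records $a_i$ and whether a setup occurs. Its Q-function equals $q_i(s_i,a_i)$, except that a component retained during a setup pays a further $C_s/M$. Under (4), $Q^{cw}$ is therefore exactly the sum $\sum_iQ_i^{c*}(s_i,\alpha_i)$ in (1).

**Result 1.** *Let $U=(\sum_iv_i-V^*)/C$. Then*

$$Q^*=Q^{cw}-\gamma C\,PU, \tag{5}$$

*and $U$ is the fixed point of the $\gamma$-contraction*

$$(\mathcal TW)(\mathbf s)=\min_{\mathbf a}\Big\{\sum_i\Delta_i(s_i,a_i)+g(\mathbf s,\mathbf a)+\gamma(PW)(\mathbf s,\mathbf a)\Big\}. \tag{6}$$

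*Moreover, $0\le U\le H\max g$.*

*Proof:* Substitute $V^*=\sum_iv_i-CU$ into $Q^*=\sum_i\tilde r_i-Cg+\gamma PV^*$ and use $q_i=\tilde r_i+\gamma T_iv_i$. This gives (5), and maximizing (5) over $\mathbf a$ gives $U=\mathcal TU$. Since some action has $\sum_i\Delta_i=0$, the operator $\mathcal T$ preserves the set of functions with values between $0$ and $H\max g$. □

Result 1 recovers (1). The remaining task is to approximate $U$.

## 3 Sum–Product Solution for CBM of Multi-Component Systems

We treat all systems at once. A *type* consists of the data $(T_i,\Delta_i,\ell_i)$ of a component together with its current state. Let $X$ be the set of all types. A *configuration* is a finite list $A=(x_1,\dots,x_M)$ of types, of any length.

Each configuration is a state of some system, so $U$ is a function on configurations and $\mathcal T$ acts on such functions. A pair $(A,\mathbf a)$ is viewed as a configuration over $X\times\{0,1\}$.

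Operation counts charge unit cost for arithmetic, comparison, rounding, $\exp$, $\ln$ and evaluation of $G$.

### 3.1 Product Formulas and Summaries

We use two descriptions of a function on configurations.

A *product formula of size $R$* is a function

$$A\mapsto\sum_{r=1}^Rc_r\prod_{x\in A}\psi_r(x),\qquad 0\le\psi_r\le1,\qquad\sum_r|c_r|\le R.$$

Adding zero terms turns it into a formula of any larger size.

A *$(u,\delta)$-summary* of $f$ consists of a feature map $\phi$ from types to $[0,1]^d$, with $d\le u$, and a decoder $F:[0,1]^d\to\mathbb R$. Writing $\phi(A)=\sum_{x\in A}\phi(x)$, we require

$$|F(z)-f(A)|\le\delta\quad\text{whenever}\quad\|z-[\phi(A)]\|_\infty\le1/u. \tag{7}$$

Product formulas are suited to expectations, and summaries are suited to minimization. The next result converts a summary into a formula.

**Result 2.** *Let $0<\delta\le1$, and let $u\ge\max(16,H/\delta)$ be an integer. Suppose that $0\le f\le H$ and that $f$ has a $(u,\delta)$-summary. Then there is a product formula $\hat f$ of size $2^{u^6}$ with $0\le\hat f\le H$ and $|\hat f-f|\le2\delta$.*

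*Proof:* We use Bernstein polynomials. Clip $F$ so that $0\le F\le H$, which preserves (7). Put

$$y_j=\prod_{x\in A}e^{-\phi_j(x)},\qquad \lambda(y)=[\ln(1/y)],\qquad\lambda(0)=1.$$

Then $\lambda$ is $e$-Lipschitz on the unit interval, and $\lambda(y_j)=[\phi_j(A)]$.

Let $D=3u^4$, let $Z_j\sim\mathrm{Binomial}(D,y_j)$ be independent, and set

$$\hat f(A)=\mathbb E\,F\big(\lambda(Z_1/D),\dots,\lambda(Z_d/D)\big).$$

By Chebyshev's inequality, the probability that $|Z_j/D-y_j|>1/(3u)$ for some $j$ is at most $9u^3/(4D)\le1/u$. Outside this event, (7) applies. Hence $|\hat f-f|\le\delta+H/u\le2\delta$.

The function $\hat f$ is a polynomial in $y_1,\dots,y_d$ with at most $(D+1)^d$ monomials. Since $\sum_j\binom Dj2^{D-j}=3^D$, its coefficients have absolute sum at most $H3^{Dd}$. Both quantities are at most $u3^{3u^5}\le2^{u^6}$.

Finally, each monomial has the required form, because $\prod_jy_j^{k_j}=\prod_{x\in A}\exp(-\sum_jk_j\phi_j(x))$. □

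### 3.2 System-Level Action Selection

An action splits the components into two groups. We show that boundedly many capped sums approximately determine which pairs of capped group totals are attainable. We begin with vectors whose coordinates share a pattern of relative sizes.

Fix $B\ge6$ and let $\eta=B^{-2}$. Consider vectors $w$ with $1=w_0\ge w_1\ge\dots\ge w_{n+1}=0$. A *pattern* is a sequence $\rho_1,\dots,\rho_{n+1}$ in which each entry is either $0$ or between $\eta$ and $1$. The vector $w$ has this pattern if

$$w_p=\rho_pw_{p-1}\ \text{ when }\rho_p>0,\qquad w_p\le\eta w_{p-1}\ \text{ when }\rho_p=0.$$

Fix a pattern and a list $A$ of vectors having it. For a sublist $I$, write $I_p=\sum_{w\in I}w_p$. For $p\le j$, put $\kappa_{pj}=\rho_{p+1}\cdots\rho_j$, with $\kappa_{pp}=1$. Then

$$|I_j-\kappa_{pj}I_p|\le\eta I_p. \tag{8}$$

Indeed, the difference is zero if $\kappa_{pj}>0$, and otherwise $I_j\le\eta I_p$.

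If $\kappa_{0p}>0$, let $\sigma_p=\kappa_{0p}$. In this case every vector has $w_p=\sigma_p$. Otherwise let $\sigma_p=\eta$, and then every vector has $w_p\le\eta$.

Call $z\in[0,2B]^{n+2}$ an *estimate* for $A$ if $|z_j-\min(A_j,2B)|\le\eta$ for all $j$. A *plan* for $z$ is a pair $(p,y)$ with $0\le p\le n+1$ such that:

- $y$ is an integer multiple of $\sigma_p$, and $0\le y\le\min(B,z_p+\eta)$;
- if $p\ge1$, then $z_{p-1}\ge4$;
- if $p\ge1$ and $\rho_p>0$, then $\min(y,z_p-y)\ge3\rho_p$.

A plan defines two vectors by

$$\xi_j=\xi'_j=1\quad(j<p),\qquad \xi_j=[\kappa_{pj}y],\quad\xi'_j=[z_j-\kappa_{pj}y]\quad(j\ge p).$$

The *profiles* of $z$ are the pairs $(\xi,\xi')$ and $(\xi',\xi)$ obtained from all plans. They form a finite list determined by $z$ and the pattern.

**Result 3.** *Let $z$ be an estimate for $A$. For every partition $(I,I')$ of $A$, the capped totals $([I_j],[I'_j])_j$ are within $2/B$ of a profile of $z$ in the sup norm. Conversely, every profile is within $2/B$ of the capped totals of a partition, which can be found in $O(|A|+1)$ operations.*

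*Proof:* Say that $(I,I')$ *fits* the plan $(p,y)$ if $|I_p-y|\le4\eta$ and, when $p\ge1$, both $I_{p-1}$ and $I'_{p-1}$ are at least $1$.

*A fitting partition is close to the profile.* For $j<p$, all the capped totals equal $1$. For $j\ge p$, we have $I_j\le I_p\le B+1$, so (8) gives

$$|I_j-\kappa_{pj}y|\le\eta(B+1)+4\eta=1/B+5\eta.$$

Since $I_j\le2B-1$, we also have $[I'_j]=[\min(A_j,2B)-I_j]$. This differs from $\xi'_j$ by at most $1/B+6\eta\le2/B$.

*Every partition fits a plan, possibly after exchanging its parts.* Let $p$ be the least index with $\min(I_p,I'_p)\le B$. It exists because $w_{n+1}=0$. Assume $I_p\le B$, and round $I_p$ down to a multiple $y$ of $\sigma_p$. Then $0\le I_p-y\le\eta$, $y\le B$, and $y\le\min(A_p,2B)\le z_p+\eta$.

If $p\ge1$, both $I_{p-1}$ and $I'_{p-1}$ exceed $B$, so $z_{p-1}\ge2B-\eta\ge4$. If also $\rho_p>0$, then

$$y\ge\rho_pB-\eta\ge3\rho_p,\qquad z_p-y\ge\min(I'_p,B)-\eta\ge\rho_pB-\eta\ge3\rho_p.$$

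Thus $(p,y)$ is a plan, and the partition fits it.

*Every plan is fitted by a partition.* Let $I$ be the longest prefix of $A$ with $I_p\le y$. If $I\ne A$, the definition of $\sigma_p$ gives $I_p\ge y-\eta$. If $I=A$, then $I_p\ge z_p-\eta\ge y-2\eta$. In both cases $y-2\eta\le I_p\le y$, which settles $p=0$.

Suppose $p\ge1$ and $\rho_p>0$. Then

$$I_p\ge3\rho_p-2\eta\ge\rho_p,\qquad I'_p\ge z_p-\eta-y\ge\rho_p.$$

Dividing by $\rho_p$ gives $I_{p-1},I'_{p-1}\ge1$.

Suppose instead that $p\ge1$ and $\rho_p=0$. We have $A_{p-1}\ge4-\eta\ge3$. If one part has total below $1$ in coordinate $p-1$, move vectors into it one at a time until that total reaches $1$. The total is then below $2$, so the other part keeps at least $1$. The moved vectors contribute less than $2$ to coordinate $p-1$, and hence at most $2\eta$ to coordinate $p$. The resulting partition fits the plan. □

We can now minimize over all actions without increasing the error $\delta$.

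**Result 4.** *Let $u\ge16$ be an integer, and suppose that $f(A,\mathbf a)$ has a $(u,\delta)$-summary $(\phi,F)$ over $X\times\{0,1\}$. Then*

$$f^{\min}(A)=\min_{\mathbf a\in\{0,1\}^M}f(A,\mathbf a)$$

*has a $(2^{12u^2+1},\delta)$-summary over $X$. Given the features, an action with $f(A,\mathbf a)\le f^{\min}(A)+2\delta$ can be found with $O_u(M)$ operations and $O_u(1)$ evaluations of $F$.*

*Proof:* Put $\nu=2u$, $n=2d\le\nu$, $B=2^{\nu^2}$ and $\eta=B^{-2}$.

For a type $x$, take the $n$ entries of $(\phi(x,0),\phi(x,1))$ and round each positive entry down to an integer power of $1-1/\nu$. This changes every coordinate of every capped sum $[\phi(A,\mathbf a)]$ by at most $1/\nu$.

Sort the rounded entries as $w_1(x)\ge\dots\ge w_n(x)$, breaking ties by position, and append $w_0=1$ and $w_{n+1}=0$. Set $\rho_p=w_p/w_{p-1}$ if $w_p>0$ and this ratio is at least $\eta$. Otherwise set $\rho_p=0$. The *class* of $x$ is its sorting permutation together with this pattern.

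Each $\rho_p$ takes at most $2+\nu\ln(1/\eta)\le3\nu^3$ values, and $\rho_{n+1}=0$. Since $\nu\ge32$, the number $N$ of possible classes satisfies

$$N\le(3\nu^4)^\nu\le2^{\nu(\nu-1)},\qquad\text{so}\qquad4\nu N\le B. \tag{9}$$

For a class $c$ and $0\le j\le n+1$, define the feature

$$\Phi_{c,j}(x)=\mathbf 1\{x\text{ has class }c\}\,\frac{w_j(x)}{2B}.$$

There are $N(n+2)\le B$ features. If $\|z-[\Phi(A)]\|_\infty\le1/(2B^3)$, then for each $c$ the vector $(2Bz_{c,j})_j$ is an estimate for the vectors of class $c$ in $A$.

The decoder $\Gamma(z)$ is defined as follows. Choose one profile of $(2Bz_{c,j})_j$ for each class $c$, and undo the sorting. From the first vector of each profile, take the $d$ entries corresponding to $\phi(\cdot,0)$. From the second, take those corresponding to $\phi(\cdot,1)$. Add these $2N$ vectors and cap at $1$ to obtain $\zeta\in[0,1]^d$. Let $\Gamma(z)$ be the minimum of $F(\zeta)$ over all choices, or $0$ if there is no choice.

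Now suppose $\|z-[\Phi(A)]\|_\infty\le1/(2B^3)$. An action is the same thing as a partition of each class. Capping nonnegative summands does not change their capped sum. By Result 3, every action therefore has a choice of profiles, and every choice of profiles has an action, such that

$$\|\zeta-[\phi(A,\mathbf a)]\|_\infty\le\frac{4N}B+\frac1\nu\le\frac1u.$$

For each such pair, (7) gives $|F(\zeta)-f(A,\mathbf a)|\le\delta$. Hence $|\Gamma(z)-f^{\min}(A)|\le\delta$. Since $2B^3=2^{12u^2+1}$, this is the required summary.

To find an action, take $z=[\Phi(A)]$ and realize a minimizing choice of profiles by Result 3. The action has value at most $\Gamma(z)+\delta\le f^{\min}(A)+2\delta$. The number of choices is bounded in terms of $u$, because $y\le B$ and $\sigma_p\ge\eta^{n+1}$ in every plan. □

### 3.3 Sum–Product Value Iteration

The two conversions combine into one approximate Bellman step.

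**Result 5.** *Let $0<\delta\le1$, and let $R\ge\max(80,m,K,H,1/\delta)$ be an integer. Let $W$ be a product formula of size $R$ with $0\le W\le H$. Then there is a product formula $W^+$ of size $2^{2^{2^R}}$ with*

$$0\le W^+\le H,\qquad|W^+-\mathcal TW|\le2\delta.$$

*Given tables of the single-component quantities, an admissible action attaining the minimum in (6) within $2\delta$ can be found in $O_R(M)$ operations.*

*Proof:* By independence, $PW$ is a product formula with the same coefficients $c_r$ as $W$ and with factors

$$\psi_r^P(x,a)=\sum_{x'}T(x'\mid x,a)\,\psi_r(x'). \tag{10}$$

Define

$$f(A,\mathbf a)=\min\Big(H,\sum_i\Delta(x_i,a_i)\Big)+g(A,\mathbf a)+\gamma(PW)(A,\mathbf a).$$

An action with $\sum_i\Delta=0$ has $f\le1+\gamma H=H$, whereas an action with $\sum_i\Delta\ge H$ has $f\ge H$. The truncation therefore does not affect the minimum. Thus $f^{\min}=\mathcal TW$, and this function lies between $0$ and $H$.

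Use the $1+m+R$ features

$$[\Delta/H],\qquad\ell,\qquad\phi_r=\big[R^{-2}\ln(1/\psi_r^P)\big]\quad(1\le r\le R), \tag{11}$$

where $[\infty]=1$, and the decoder

$$F(z)=Hz_\Delta+G(z_\ell)+\gamma\sum_rc_re^{-R^2z_r}.$$

We have

$$\exp\big(-R^2[\phi_r(A,\mathbf a)]\big)=\max\Big(\prod_i\psi^P_r(x_i,a_i),\,e^{-R^2}\Big).$$

At the exact capped feature sums, $F$ is therefore within $Re^{-R^2}$ of $f$. Also, $F$ is $(2R+R^3)$-Lipschitz. Since

$$Re^{-R^2}+\frac{2R+R^3}{R^5}\le\frac3{R^2}\le\delta,$$

this is an $(R^5,\delta)$-summary of $f$.

Result 4 gives a $(u',\delta)$-summary of $\mathcal TW$ with $u'=2^{12R^{10}+1}\ge H/\delta$. Result 2 then gives $W^+$, of size $2^{(u')^6}$. This is at most $2^{2^{2^R}}$, because $72R^{10}+6\le2^R$ for $R\ge80$.

Result 4 also supplies an action with $f\le\mathcal TW+2\delta$. If it has $\sum_i\Delta<H$, it is admissible and $f$ equals the objective in (6). Otherwise replace it by an action with $\sum_i\Delta=0$, whose objective is at most $H\le f$. □

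For $0<\varepsilon\le1$, set

$$h=\Big\lceil H\ln\frac{2H}\varepsilon\Big\rceil,\qquad\delta=\frac\varepsilon{4H},\qquad R_0=\Big\lceil\max\Big(80,m,K,\frac{4H}\varepsilon\Big)\Big\rceil,\qquad R_{t+1}=2^{2^{2^{R_t}}}. \tag{12}$$

**Algorithm 1: Sum–Product Value Iteration**

1. Solve each single-component MDP to obtain $q_i$ and $\Delta_i$.
2. Set $W_0=0$, regarded as a formula of size $R_0$.
3. For $t=0,\dots,h-1$, set $W_{t+1}=W_t^+$, using Result 5 with $R=R_t$.
4. Return $\hat Q=Q^{cw}-\gamma C\,PW_h$.
5. In state $\mathbf s$, let $\hat\pi(\mathbf s)$ be the action given by Result 5 for $W=W_h$.

## 4 Approximation Properties of the Sum–Product Solution

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Let $\log^*t$ be the least $j$ with $\operatorname{tow}(j)\ge t$. The following is our main result.

**Proposition 1.** *Fix $\gamma\in(0,1)$, $\varepsilon\in(0,1]$ and a $K$-Lipschitz function $G:[0,1]^m\to[0,1]$. Let $h$ and $R_0$ be as in (12). There are an integer*

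$$R\le\operatorname{tow}(3h+\log^*R_0)$$

*and real numbers $c_1,\dots,c_R$ with $\sum_r|c_r|\le R$ that have the following property. For every load model with this $\gamma$ and $G$, there are functions $0\le\psi_{r,i}\le1$ such that*

$$\max_{\mathbf s,\mathbf a}\Big|Q^{cw}(\mathbf s,\mathbf a)-C\sum_{r=1}^Rc_r\prod_{i=1}^M\psi_{r,i}(s_i,a_i)-Q^*(\mathbf s,\mathbf a)\Big|\le\varepsilon C. \tag{13}$$

*The coefficients come from a finite computation that does not involve the system. The factors of component $i$ are computed from $(T_i,\Delta_i,\ell_i)$ alone, in $O_{\gamma,\varepsilon,m,K}(L_i^2)$ operations.*

*In particular, (2) holds for every setup model, with $R$ and the $c_r$ depending only on $\gamma$ and $\varepsilon$.*

*Proof:* Take sup norms over all configurations. Results 1 and 5 give $\|W_0-U\|\le H$ and

$$\|W_{t+1}-U\|\le\|W_{t+1}-\mathcal TW_t\|+\|\mathcal TW_t-\mathcal TU\|\le2\delta+\gamma\|W_t-U\|.$$

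Since $\gamma^h\le e^{-h/H}\le\varepsilon/(2H)$, it follows that

$$\|W_h-U\|\le\gamma^hH+2\delta H\le\varepsilon. \tag{14}$$

By (5), $|\hat Q-Q^*|=\gamma C\,|P(W_h-U)|\le\varepsilon C$. By (10), $\gamma PW_h$ is a product formula of size $R=R_h\le\operatorname{tow}(3h+\log^*R_0)$. This proves (13).

In Results 2, 4 and 5, each decoder value and each coefficient is obtained by finitely many operations from $G$, the parameters and the preceding coefficients. The system enters only through the features and factors. These are obtained from $\Delta_i$ and $\ell_i$ by a bounded number of statewise operations and of multiplications (10) by $T_i$, which gives the operation count.

The last assertion follows from (4), where $G$ is the same for every setup model. □

The approximation also yields a policy guarantee.

**Proposition 2.** *In the setting of Proposition 1, the stationary policy $\hat\pi$ satisfies*

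$$V^{\hat\pi}(\mathbf s)\ge V^*(\mathbf s)-3H\varepsilon C\quad\text{for all }\mathbf s.$$

*Once the single-component tables have been computed, each decision takes $O_{\gamma,\varepsilon,m,K}(M)$ operations.*

*Proof:* Let $\mathbf a=\hat\pi(\mathbf s)$. By (5), Result 5 and (14),

$$\frac{V^*(\mathbf s)-Q^*(\mathbf s,\mathbf a)}C=\sum_i\Delta_i+g+\gamma PU-U\le\mathcal TW_h+2\delta+\varepsilon-\mathcal TU\le3\varepsilon.$$

Summing these one-period losses with discounting along a trajectory of $\hat\pi$ gives the bound. The operation count is that of Result 5. □

## 5 Worst-Case Studies

We now examine whether the products in (13) could be replaced by short-range terms, and whether their number could be much smaller.

### 5.1 Homogeneous Component Systems: Limits of Additive Decompositions

In the setup model, say that a function has *order $k$* if it is a sum of terms, each depending on the pairs $(s_i,\alpha_i)$ of at most $k$ components. Both decompositions of Bansal et al. (2025) have order $1$.

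Fix $\gamma$. Let $E_k(M)$ be the supremum, over setup models with $M$ components, of the least uniform error of an order-$k$ approximation to $Q^*$, divided by $\gamma HC_s$. In these units, (1) says that $E_1(M)\le(M-1)/M$.

Write $\mathrm{OR}(\mathbf b)=\max_ib_i$ for $\mathbf b\in\{0,1\}^M$. We use two published facts.

- **(A)** Let $c>0$. Suppose a real polynomial $p$ satisfies $\beta_1\le p(j)\le\beta_2$ for $j=0,\dots,M$, and $|p'(t)|\ge c$ for some real $t$ between $0$ and $M$. Then $(\deg p)^2\ge cM/(c+\beta_2-\beta_1)$. This is the Ehlich–Zeller and Rivlin–Cheney inequality; see Nisan and Szegedy (1994).
- **(B)** For $2^{-M}\le\theta\le1/3$, the least degree of a polynomial within $\theta$ of $\mathrm{OR}$ on $\{0,1\}^M$ is $\Theta(\sqrt{M\log(1/\theta)})$ (Buhrman et al., 1999; de Wolf, 2008).

**Proposition 3.** *Fix $\gamma\in(0,1)$, and let $1\le k\le M$. Then:*

1. *$E_1(M)=\dfrac{M-1}{2M}$.*
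2. *$\dfrac12-\dfrac{k^2}M\le E_k(M)\le\dfrac12$.*
3. *For $k=k(M)$ and $M\to\infty$, we have $E_k(M)\to0$ if and only if $k/\sqrt M\to\infty$.*

*The lower bounds already hold for identical components with three states.*

*Proof:* By Result 1, $Q^{cw}-Q^*$ lies between $0$ and $\gamma HC_s(1-1/M)$. Subtracting the midpoint of this interval from $Q^{cw}$ gives the upper bounds in parts 1 and 2.

For the lower bounds, let state $1$ move to the failed state $3$ with probability one, and let state $2$ be absorbing under retention. A component in state $1$ then fails in every later period. A component in state $2$ costs nothing if it is left alone. For $\mathbf s\in\{1,2\}^M$ and $b_i=\mathbf 1\{s_i=1\}$, we obtain

$$Q^*(\mathbf s,\mathbf 0)=-\gamma H\Big(C_b\sum_ib_i+C_s\,\mathrm{OR}(\mathbf b)\Big).$$

An order-$k$ approximation with normalized error $\theta$ therefore gives a polynomial $p(\mathbf b)$ of degree at most $k$ that is within $\theta$ of $\mathrm{OR}$.

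If $k=1$, then

$$\frac1M\sum_ip(\mathbf e_i)=\Big(1-\frac1M\Big)p(\mathbf 0)+\frac1Mp(\mathbf 1).$$

For $\mathrm{OR}$, the two sides are $1$ and $1/M$. Thus $2\theta\ge1-1/M$, which proves part 1.

For general $k$ and $\theta<1/2$, average $p$ over the inputs of each Hamming weight. This gives a univariate polynomial of degree at most $k$ that is within $\theta$ of $0$ at $0$, and within $\theta$ of $1$ at $1,\dots,M$. Fact (A), with $c=1-2\theta$ and $\beta_2-\beta_1=1+2\theta$, yields $k^2\ge(1-2\theta)M/2$. This proves part 2.

If $k/\sqrt M$ is bounded along a subsequence, fact (B) keeps $\theta$ bounded away from zero along it. This proves necessity in part 3.

For sufficiency, fix $\varepsilon$ and take $R$ from Proposition 1. For large $M$, fact (B) gives a multilinear polynomial $p$ of degree $O(\sqrt{M\log(R/\varepsilon)})$ that is within $\varepsilon/R$ of $\mathrm{OR}$. Taking expectations over independent bits with means $1-\psi_{r,i}$ gives

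$$\Big|\prod_i\psi_{r,i}-\big(1-p(1-\psi_{r,1},\dots,1-\psi_{r,M})\big)\Big|\le\frac\varepsilon R.$$

Substitute this into (2) and use $\sum_r|c_r|\le R$. Every setup model then has an approximation of order $O_{\gamma,\varepsilon}(\sqrt M)$ with error at most $2\varepsilon C_s$. Since $\varepsilon$ is arbitrary, sufficiency follows. □

By part 1, no reallocation of the setup cost within an additive formula can improve (1) by more than a factor of two in the worst case.

### 5.2 Heterogeneous Component Systems: Necessity of the Tower

We finally consider the load model with a single load and $G(z)=|2z-1|$, which penalizes deviation from a target. The construction compares long labels by recursively comparing shorter ones. This device comes from non-elementary lower bounds in logic; see Frick and Grohe (2004).

**Proposition 4.** *Fix $\gamma\in(0,1)$, and let $m=1$, $C=1$ and $G(z)=|2z-1|$. For every sufficiently small $\varepsilon>0$, there is a load model for which (13) requires*

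$$R\ge\operatorname{tow}(t),\qquad t=\Big\lfloor\frac{\ln(\gamma/(1024\varepsilon))}{\ln(16/\gamma^3)}\Big\rfloor.$$

*This holds even if the coefficients and factors are arbitrary real numbers chosen with knowledge of the whole system.*

*Proof:* **Labels.** Let $Y_0=\{1/256,2/256,\dots,1\}$ and $N_0=256$. Given $Y_{j-1}$ of size $N_{j-1}=2n$, divide it into $n$ pairs and consider the subsets that contain one element from each pair.

By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of these subsets differ from a given one in fewer than $n/4$ pairs. Greedy selection therefore gives a family $Y_j$ of $N_j=2^{N_{j-1}/16}$ such subsets with

$$|x|=n,\qquad|x\cup y|\ge5n/4\quad\text{for distinct }x,y\in Y_j. \tag{15}$$

The numbers $n_j=N_j/32$ satisfy $n_0=8$ and $n_j=2^{2n_{j-1}-5}\ge2^{n_{j-1}}$. Hence $\log_2N_t=2n_{t-1}\ge\operatorname{tow}(t+1)$ for $t\ge1$.

**Components.** All individual rewards are zero, and both actions are always admissible. A component is either *idle*, or its state records a role, a label and the current period. An idle component stays idle and has load zero. Replacement makes a component idle.

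Initially there is a *senior token* with label $x\in Y_t$ and a *junior token* with label $y\in Y_t$. For each $j<t$ and each label in $Y_j$, there is also one *spare of level $j$* with that label. Call this state $\mathbf s_{xy}$.

All loads are zero in period $0$. Rounds $j=t,\dots,1$ follow, each lasting three periods. During the rounds, replacing a token produces load $1$, except that a senior token can be replaced with load $0$ in the second period of a round. The other nonzero loads and the changes of state in round $j$ are as follows.

1. Each retained spare of level $j-1$ has load $1/N_{j-1}$. Each retained token then changes its label to a uniformly random element of that label. Independently, each junior token becomes idle with probability $1/2$.
2. Each retained token has load $1/2$, and is senior afterwards.
3. Each retained spare of level $j-1$ has load $1/2$, and becomes a junior token with the same label.

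Period $3t+1$ is called round $0$. In it, regardless of the action, a senior token with label $b$ has load $b/2$ and a junior token with label $b$ has load $(1-b)/2$. All components are idle afterwards.

The costs outside periods $1,\dots,3t+1$ are constant. Thus

$$Q^*(\mathbf s_{xy},\mathbf 0)=\text{constant}-J(x,y),$$

where $J(x,y)$ is the least expected discounted cost in those periods. Clearly $0\le J\le H$.

**Equal labels.** Suppose both tokens start round $j\ge1$ with label $x$. In its first period, retain exactly the level-$(j-1)$ spares whose labels lie in $x$. In its second, retain only the junior token if it is not idle, and retain the senior token otherwise. In its third, retain the remaining token and the one level-$(j-1)$ spare that has the same label. Keep all lower-level spares throughout.

The total load is $1/2$ in each period, and the next round starts with equal labels. Round $0$ also has total load $1/2$. Hence $J(x,x)=0$.

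**Distinct labels.** Suppose round $j$ starts with exactly one senior and one junior token, carrying distinct labels $x$ and $y$. We claim that the expected undiscounted cost through round $0$ is at least $16^{-j-2}$, whichever spares of levels below $j$ remain. For $j=0$, the cost is $|x-y|\ge1/256$.

Let $j\ge1$ and $n=N_{j-1}/2$. Replacing a token in the first period costs $1$, so assume both are retained. Let $S$ be the set of labels of the retained level-$(j-1)$ spares. If $|S|\ge9n/8$, the first period costs at least $1/8$, which suffices.

Otherwise, (15) shows that at least $n/8$ elements of $x\cup y$ lie outside $S$. Let $\omega$ be the junior token's new label if that token does not become idle, and the senior token's new label if it does. Each element of $x\cup y$ equals $\omega$ with probability at least $1/(2n)$. Hence $\Pr(\omega\notin S)\ge1/16$.

The second period costs $1$ unless exactly one token is retained, namely the one that defines $\omega$. Given this, the third period costs $1$ unless that token and exactly one spare from $S$ are retained. On the event $\omega\notin S$, either a cost of $1$ is paid or round $j-1$ starts with one senior and one junior token carrying distinct labels. The claim follows by induction.

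By the choice of $t$, we obtain

$$J(x,y)\ge\gamma^{3t+1}16^{-t-2}\ge4\varepsilon\qquad(x\ne y).$$

**Rank.** The value $Q^{cw}(\mathbf s_{xy},\mathbf 0)$ is constant. Only one component's state depends on $x$, and only one other component's state depends on $y$. Each product in (13) therefore restricts to a matrix of rank at most one in $(x,y)$. So $J$ is entrywise within $\varepsilon$ of a matrix of rank at most $R+1$.

The $N_t$ rows of that matrix have sup norm at most $H+\varepsilon$. They are pairwise at distance at least $2\varepsilon$, as one sees by comparing rows $x$ and $x'$ in column $x$. Comparing the volumes of balls in their span gives

$$N_t\le(3H/\varepsilon)^{R+1},\qquad\text{so}\qquad R+1\ge\frac{\operatorname{tow}(t+1)}{\log_2(3H/\varepsilon)}.$$

For fixed $\gamma$, the denominator is $O(t)$. Hence $R\ge\operatorname{tow}(t)$ once $\varepsilon$ is small enough. □

For this coupling cost and fixed $\gamma$, Propositions 1 and 4 show that the worst-case number of products is $\operatorname{tow}(\Theta(\log(1/\varepsilon)))$.

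## 6 Conclusion

For every fixed $\gamma<1$, the uniform error of CW-MDP can be reduced to any prescribed fraction of one setup cost, using only quantities computed component by component. A single formula, with a fixed number of product terms, works for all setup models. By contrast, additive formulas can only halve the earlier worst-case bound, and terms involving $o(\sqrt M)$ components are asymptotically no better.

The limitation is the size of the formula. A tower is unavoidable for general load costs, but the proof of Proposition 4 uses a cost that can fall when load is added, and it does not apply to the setup model. Determining the least $R$ for a setup cost alone is open. So is finding conditions under which a few product terms suffice in practice.

## 7 Data Availability Statement

No data were generated or analyzed in this study.
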